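# Polynomial equivalence of adaptive and non-adaptive sampling in learning with noisy labels

Claude

*Autonomous unpublished manuscript*

## Abstract

An adaptive sampler picks each instance after seeing the noisy labels of earlier ones, and this can make standard learners fail. We show that it cannot make a learning problem much harder. Suppose an online classifier has expected excess error at most $\varepsilon$ on every fixed sequence of $R$ instances. Then, on any instance space, another has excess error at most $2\varepsilon$ over $R/\varepsilon^2$ rounds against every adaptive sampler. For $d$-bit instances, $O(R^2d/\varepsilon^2)$ rounds suffice with one call to the original learner per round.

We deduce that a class on $d$-bit instances is efficiently learnable under adaptive sampling, with random classification or Massart noise, exactly when it is efficiently learnable both online without noise and from i.i.d. data with that noise. If learning parity with noise is hard, these two conditions no longer suffice once the noise rate can be within $2^{-\Theta(\sqrt d)}$ of $1/2$. Finally, for halfspaces in $\mathbb R^d$ with margin $\gamma$ and Massart noise rate $p$, we give a polynomial-time learner making $pN+O(\sqrt{Nd\log(4/\gamma)})$ expected mistakes in $N$ adaptive rounds.

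## 1 Introduction

We consider online prediction of noisy binary labels. Let $\mathcal X$ be an instance space, let $\eta:\mathcal X\to[0,1]$ be measurable, and let $f_\eta=\mathbb 1\{\eta\ge 1/2\}$ be the Bayes classifier. In round $t=1,2,\dots$ of the *adaptive sampling model*:

- a sampler, which knows $\eta$ and all earlier instances, labels and predictions, picks $X_t$;
- the learner announces $\hat Y_t$;
- a fresh label $Y_t\sim\mathrm{Ber}(\eta(X_t))$ is shown to both.

A sampler is *non-adaptive* if its instances are fixed in advance. We use two losses:

$$\ell(a,x)=|2\eta(x)-1|\,\mathbb 1\{a\ne f_\eta(x)\}\quad\text{(classification)},\qquad \ell(a,x)=|a-\eta(x)|\quad\text{(estimation)}.$$

The first is the excess error of $a\in\{0,1\}$ over the Bayes prediction. In the second, $a\in[0,1]$. The learner's *risk* at horizon $N$ is

$$\frac1N\sum_{t=1}^N\mathbb E\,\ell(\hat Y_t,X_t).\tag{1}$$

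Bhattacharjee, Dasgupta and So (2025) showed that adaptive sampling can make the $k_n$-nearest neighbor rule inconsistent even when $\eta$ is constant. They restored consistency by requiring the sampler to be smooth. Their example leaves open whether the difficulty belongs to that rule or to the problem. Can a problem be easy on every fixed sequence and hard under adaptive sampling? We show that, up to polynomial factors, it cannot. For $d$-bit instances, the following wrapper repairs any learner.

---
**Algorithm 1** The resampled learner

Given a learner $B$ with horizon $R$, divide time into $R$ blocks of $k$ rounds. In each round $t$ of block $j$:

1. Draw, afresh, one uniformly random labeled point from each of blocks $1,\dots,j-1$.
2. Run $B$ with fresh coins on these points in order, followed by $X_t$.
3. Output its prediction for $X_t$.

---

### 1.1 What non-adaptive sampling provides

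A non-adaptive guarantee assumes that the labels are independent draws from $\eta$, given the whole instance sequence. Adaptivity breaks this because later instances can reveal earlier labels. We restore the assumption in two ways.

(a) *Guess the labels.* Give $B$ one instance per block and try all $2^R$ labelings. An imaginary fresh labeling is among them, and the sampler cannot react to it.

(b) *Hide the labels.* A set of $R$ instances holds only $Rd$ bits. If the blocks are long, it says almost nothing about the noise in one random round of each block.

The first method works on any space. The second is computationally efficient.

### 1.2 Main results

Throughout, $1/\varepsilon$ is a positive integer.

**Theorem 1** (Removing adaptivity). *Fix $\eta$. Suppose $B$ has risk at most $\varepsilon$ at horizon $R$ against every non-adaptive sampler.*

*(a) For classification on any instance space, a learner built from $B$ alone has risk at most $2\varepsilon$ at horizon $R/\varepsilon^2$ against every adaptive sampler.*

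*(b) For either loss on $\mathcal X=\{0,1\}^d$, Algorithm 1 with $k=1+Rd/\varepsilon^2$ has risk at most $2\varepsilon$ at horizon $Rk$ against every adaptive sampler.*

We next ask whether noise and sequential prediction create a computational difficulty together that neither creates alone.

**Definition 2** (Efficient learnability). A *family* $\mathcal H$ consists of sets $\mathcal H_d$ of functions $\eta:\{0,1\}^d\to[0,1]$. An *efficient* learner is a randomized algorithm that receives $d$ and $\varepsilon$. Its sample size or horizon is a fixed polynomial in $d$ and $1/\varepsilon$, and its running time is polynomial in these and its input length. For a given loss, $\mathcal H$ is *efficiently learnable* in each setting below if some efficient learner meets the requirement for all $\eta\in\mathcal H_d$.

- *Under adaptive (or non-adaptive) sampling:* its risk is at most $\varepsilon$ against every such sampler.
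- *From i.i.d. data:* for every instance distribution, after training on a noisy i.i.d. sample, its expected loss on a fresh instance is at most $\varepsilon$.
- *Online without noise, for classification:* on every fixed instance sequence, when shown $f_\eta(X_t)$ in place of $Y_t$, it disagrees with $f_\eta$ on an expected fraction at most $\varepsilon$ of the rounds.
- *Online without noise, for estimation:* on every fixed instance sequence, when shown any fixed rationals $v_t\in[0,1]$ with $|v_t-\eta(X_t)|\le\tau$, its risk is at most $\varepsilon$. Here $1/\tau$ is a polynomial in $d$ and $1/\varepsilon$ chosen by the learner.

Any polynomial-time algorithm with a polynomial mistake bound (Littlestone, 1988) meets the noiseless classification requirement.

We say $\mathcal H$ has *bounded noise* if $|2\eta-1|\ge\kappa$ everywhere for all $\eta\in\mathcal H_d$, where $1/\kappa$ is a polynomial in $d$. It *contains uniform noise* if there is a rational $p\in[0,1/2)$ such that $\eta\in\mathcal H_d$ implies $p+(1-2p)f_\eta\in\mathcal H_d$.

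For a concept class $\mathcal C$ and such a $p$, both conditions hold for random classification noise, $\{p+(1-2p)f:f\in\mathcal C\}$. They also hold for Massart noise, $\{\eta:|\eta-f|\le p\text{ for some }f\in\mathcal C\}$.

**Theorem 3** (Characterization of efficient learning). *Consider the statements that $\mathcal H$ is efficiently learnable:*

*(i) under adaptive sampling;*

*(ii) under non-adaptive sampling;*

*(iii) both from i.i.d. data and online without noise.*

*For estimation, all three are equivalent. For classification, (i) and (ii) are equivalent. If $\mathcal H$ has bounded noise, (iii) implies them, and if it also contains uniform noise, all three are equivalent.*

For example, parities have an efficient mistake-bound learner. So learning noisy parities under adaptive sampling is polynomially equivalent to learning them from i.i.d. data over arbitrary distributions.

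The bound on the noise cannot be dropped.

**Theorem 4** (Failure for unbounded noise). *Assume learning parity with noise is hard, as stated in Section 2. There is a family with $|2\eta-1|\ge2^{-\sqrt d}$ everywhere that satisfies (iii) but not (ii) for classification.*

Smoothing removes the need for both bounded noise and a noiseless learner. A sampler is *$L$-dominated* if, for some fixed probability measure $\upsilon$, the conditional law $\mu_t$ of $X_t$ given the past always satisfies $\mu_t\le L\upsilon$.

**Theorem 5** (Smoothed sampling). *For either loss, a family is efficiently learnable from i.i.d. data if and only if some learner has risk at most $\varepsilon$ against all $L$-dominated samplers, with horizon and time polynomial in $d$, $1/\varepsilon$ and $L$. The learner is given the integer $L$ but not $\upsilon$.*

Theorem 3 concerns reaching the Bayes error. For halfspaces with Massart noise, efficient distribution-free i.i.d. learners are only known to reach error $p+\varepsilon$. We obtain that guarantee under adaptive sampling directly, writing labels as $\pm1$.

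**Theorem 6** (Halfspaces). *Let $p\in[0,1/2)$ and $\gamma\in(0,1]$. Let $w^*$ and the adaptively chosen $X_t$ be unit vectors in $\mathbb R^d$ with $|w^*\cdot X_t|\ge\gamma$. Let $Y_t$ be $\mathrm{sign}(w^*\cdot X_t)$, flipped with a probability at most $p$ that the sampler chooses along with $X_t$. Given $p,\gamma,N$, a learner using $\mathrm{poly}(d,N)$ arithmetic operations makes at most*

$$pN+O\Big(\sqrt{Nd\log(4/\gamma)}\Big)$$

*expected mistakes in $N$ rounds.*

Every halfspace on $\{0,1\}^d$ has margin $2^{-O(d\log d)}$ after adding a constant coordinate and normalizing (Muroga, 1971). On the cube, the bound is therefore $pN+O(d\sqrt{N\log(2d)})$ with no margin assumption.

Theorems 1, 3 and 5 concern finite-sample guarantees that are uniform over instance sequences or distributions. They do not address purely asymptotic guarantees or adversarial labels, and we do not claim that their polynomials are optimal.

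### 1.3 Related work

Kulkarni and Posner (1995) analyze nearest neighbor rules under non-adaptive sampling. Dasgupta and So (2024) treat smoothed adaptive sampling without noise, and Bhattacharjee et al. (2025) add noise. Smoothed online learning of general classes is studied by Haghtalab et al. (2024) and Blanchard et al. (2026). Closest to Theorem 5 is the analysis of empirical risk minimization by Block et al. (2024). We borrow their idea that a smooth sampler can rarely visit unfamiliar regions, and apply it to arbitrary i.i.d. learners.

With adversarial labels, rerunning a learner with fresh coins removes adaptivity (Cesa-Bianchi and Lugosi, 2006, Lemma 4.1). That is insufficient here, since the learner cannot redraw the label noise. Ben-David et al. (2009) make mistake-bound learners tolerate noise using exponentially many experts. Theorem 1(a) adapts their label-guessing device, which also underlies Hopkins et al. (2022). Foster et al. (2024) feed offline estimates to an online learner, but assume that the offline estimator is already valid on adaptive designs.

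Subsampling has been used against adaptive analysts (Blanc, 2023) and against adaptive corruption of an i.i.d. sample (Blanc and Valiant, 2025). Our Lemma 9 is an information argument in this tradition. We use it to preserve the label law for an online learner. Theorem 4 builds on Blum's (1994) separation of PAC and mistake-bound learning.

Diakonikolas et al. (2019) gave the first efficient distribution-free i.i.d. learner for Massart halfspaces. Online, Diakonikolas et al. (2024) obtain $pN+O(N^{3/4}/\gamma)$ mistakes by gradient descent on reweighted leaky ReLU losses. We use the same losses with a different weighting, inside a soft version of the center-of-gravity method (see Bertsimas and Vempala, 2004). This improves the dependence on $N$, and improves the dependence on $\gamma$ exponentially. Their bound is dimension-free and their updates are cheaper.

## 2 Learning on noisy sequential data can be hard

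We begin with the example behind Theorem 4. Its labels mix two signals. An i.i.d. learner can use one, a noiseless online learner can use the other, and a noisy online learner can use neither.

The *learning parity with noise* (LPN) assumption concerns a uniform secret $s\in\{0,1\}^\lambda$ and pairs $(a_t,\langle a_t,s\rangle\oplus e_t)$, with independent uniform $a_t$ and $e_t\sim\mathrm{Ber}(1/4)$. Inner products are modulo 2. The assumption is that no polynomial-time algorithm distinguishes polynomially many such pairs from uniform pairs with non-negligible advantage. It implies the existence of a length-doubling pseudorandom generator (Blum et al., 1993).

**Example 7** (Mixing two signals). Place a key $K\in\{0,1\}^\lambda$ at the root of a binary tree of depth $\lambda$. The generator turns the key at each node into keys for its children (Goldreich et al., 1986). Number the leaves from left to right, starting at 0. Let $b_i$ be the first bit of the key at leaf $i$. Let $\sigma_i$ list the keys of the left siblings along the path to $i$, with zeros where there is no left sibling.

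An instance is a triple $x=(i,\sigma,a)$ of $\lambda^2+2\lambda$ bits. It is *valid* if $\sigma=\sigma_i$. Put $g(x)=b_i$ for valid $x$, and $g(x)=0$ otherwise. With $\theta=1/3-2^{-\lambda}$, define

$$\eta_{K,s}(x)=\theta\,g(x)+(1-\theta)\Big(\frac14+\frac{\langle a,s\rangle}2\Big).$$

Thus the label is $g(x)$ with probability $\theta$, and a noisy parity otherwise. Let $\mathcal H_d$ contain these functions for all $K,s$, taking the largest $\lambda$ with $\lambda^2+2\lambda\le d$ and ignoring spare bits. For $d<8$, leave it empty.

Where $g$ agrees with the parity, the label equals the parity with probability at least $3/4$. Elsewhere that probability is $\frac12+\frac34 2^{-\lambda}$. So the parity is the Bayes classifier, while $g$ has loss at most $2^{1-\lambda}$ everywhere. An i.i.d. learner can succeed by finding $g$, without revealing the Bayes labels that a noiseless learner needs. Appendix A gives the proof.

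## 3 Subsamples of adaptively sampled data

In this section, $\mathcal X$ is finite and the sampler is $L$-dominated. Every sampler on $\{0,1\}^d$ is $2^d$-dominated. Write $Z_t=(X_t,Y_t)$, let $\mathcal F_t$ be the history through round $t$, and let $\eta(y|x)$ be the probability of label $y$ at $x$.

The first lemma lets a martingale bound depend on a few data points, including future ones.

**Lemma 8** (Conditioning on a few points). *Let $I,J$ be fixed disjoint finite sets of rounds. For each $t\in I$ and each possible value $w$ of $Z_J=(Z_t)_{t\in J}$, let $\xi_t(w)\ge0$ be $\mathcal F_t$-measurable with $\mathbb E[\xi_t(w)\mid\mathcal F_{t-1}]\le1$. Then*

$$\mathbb E\sum_{t\in I}\log\xi_t(Z_J)\le|J|\log L.$$

*Proof.* Fix $w=((x_t,y_t))_{t\in J}$. Taking conditional expectations from the last round to the first gives

$$\mathbb E\Big[\prod_{t\in I}\xi_t(w)\prod_{t\in J}\mathbb 1\{Z_t=w_t\}\Big]\le\prod_{t\in J}L\,\upsilon(x_t)\,\eta(y_t|x_t).$$

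Summing over $w$ gives $\mathbb E\prod_{t\in I}\xi_t(Z_J)\le L^{|J|}$. Apply Jensen's inequality. $\square$

**Lemma 9** (Subsampled labels look fresh). *Let $I_1,\dots,I_m$ be fixed disjoint sets of $k\ge2$ rounds each. Draw $T_i$ uniformly from $I_i$, independently of each other and of the process. Let $P$ be the law of $Z_T=(Z_{T_1},\dots,Z_{T_m})$. Let $P'$ be the law obtained by keeping these instances and redrawing their labels independently from $\eta$. Then*

$$\mathrm{TV}(P,P')\le\sqrt{\frac{m\log L}{2(k-1)}}.$$

*Proof.* For $w=((x_1,y_1),\dots,(x_m,y_m))$, define

$$r_i(w)=\frac{P(y_i\mid x_1,\dots,x_m,y_1,\dots,y_{i-1})}{\eta(y_i|x_i)}.$$

Set $r_i=0$ if the denominator vanishes or the conditioning event is $P$-null. The chain rule gives $\mathrm{KL}(P\|P')=\sum_i\mathbb E\log r_i(Z_T)$.

Condition on $T$. For $t\in I_i\setminus\{T_i\}$, let $\xi_t(w)$ be $r_i$ evaluated at $w$ with its $i$th entry replaced by $Z_t$. Averaging over $Y_t$ shows that $\mathbb E[\xi_t(w)\mid\mathcal F_{t-1},X_t]\le1$. By Lemma 8,

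$$\mathbb E\sum_{i=1}^m\ \sum_{t\in I_i\setminus\{T_i\}}\log\xi_t(Z_T)\le m\log L.$$

Now average over $T$. Replacing $T_i$ by a uniformly random other element of $I_i$ preserves the law of $T$. The left side therefore becomes $(k-1)\mathrm{KL}(P\|P')$. Pinsker's inequality finishes the proof. $\square$

## 4 Learning under arbitrary adaptive sampling

### 4.1 Removing adaptivity

Let $q_j(z_1,\dots,z_{j-1},x_j)$ be the loss of the $j$th prediction of $B$, averaged over its coins. Put

$$\varphi(z_1,\dots,z_R)=\frac1R\sum_{j=1}^R q_j(z_1,\dots,z_{j-1},x_j)\in[0,1].\tag{2}$$

The hypothesis of Theorem 1 gives $\mathbb E\varphi\le\varepsilon$ whenever the labels are independent draws from $\eta$, given all $R$ instances.

*Proof of Theorem 1(a).* Use $R$ blocks of length $k=1/\varepsilon^2$, and let $N=Rk$. At the end of block $j$, the learner draws a uniformly random instance $U_j$ from that block.

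There is one expert for each $y\in\{0,1\}^R$. In round $t$ of block $j$, it reports the probability $p_t(y)$ that $B$ predicts 1 on $X_t$ after seeing $(U_1,y_1),\dots,(U_{j-1},y_{j-1})$. The learner combines these probabilities by exponential weights into $p_t$, and predicts 1 with probability $p_t$. The standard regret bound (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2) says that, on every outcome,

$$\sum_t|p_t-Y_t|\le\min_y\sum_t|p_t(y)-Y_t|+\sqrt{\tfrac N2\log 2^R}.$$

The last term is at most $\varepsilon N$.

For the analysis only, draw $Y_j'\sim\mathrm{Ber}(\eta(U_j))$ at the end of block $j$ and show it to nobody. Compare with the expert $Y'$. Since $p_t(Y')$ is determined before $Y_t$ is drawn, and $U_j$ is uniform in its block, this expert's risk is $\mathbb E\varphi((U_j,Y_j')_{j\le R})$.

The labels $Y'$ never affect the game. They are therefore independent draws from $\eta$ given $U_1,\dots,U_R$. So this expert has risk at most $\varepsilon$, and the learner has risk at most $2\varepsilon$. $\square$

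*Proof of Theorem 1(b).* Let $T_j$ be uniform in block $j$, independently of the whole game and of each other. Algorithm 1 uses a fresh subsample and fresh coins in every round. Its expected loss in round $t$ of block $j$ is thus $\mathbb E\,q_j(Z_{T_1},\dots,Z_{T_{j-1}},X_t)$.

Averaging over $t$ shows that its risk is $\mathbb E_P\varphi$, with $P$ as in Lemma 9. By hypothesis, $\mathbb E_{P'}\varphi\le\varepsilon$. Taking $m=R$, $L=2^d$ and $k-1=Rd/\varepsilon^2$ gives $\mathrm{TV}(P,P')\le\varepsilon$. $\square$

### 4.2 Removing noise

*Proof of Theorem 3.* Clearly (i) implies (ii), and Theorem 1(b) gives the converse.

**(iii) implies (ii).** Assume bounded noise in the classification case. Let $B$ be the noiseless learner at accuracy $\varepsilon/2$, with horizon $R$. Cut off any run of $B$ that exceeds its time bound. Put $\delta=\varepsilon/(4R)$.

Call an answer for $x$ *clean* if it is legitimate feedback for $B$: it equals $f_\eta(x)$ for classification, or is within $\tau$ of $\eta(x)$ for estimation. Run the i.i.d. learner $A$ at accuracy $\kappa\delta$ or $\tau\delta$, respectively. By Markov's inequality, its answer on a fresh instance is clean with probability at least $1-\delta$. Let $m-1$ be its sample size.

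Use $R$ blocks of length $k=m^2/\delta$. At the end of block $j$, draw $m$ rounds from it, independently and uniformly. Let $U_j$ be the last instance drawn, and let $V_j$ be the answer of $A$ for $U_j$ when trained on the other $m-1$ points. During block $j$, answer each instance by running $B$ afresh on $(U_1,V_1),\dots,(U_{j-1},V_{j-1})$ followed by that instance. The risk of this learner is $\mathbb E\varphi((U_j,V_j)_{j\le R})$, with $\varphi$ defined from $B$ by (2).

The instances are fixed, so the labels are independent. The $m$ drawn points can therefore be coupled with an i.i.d. sample, whose instances follow the empirical distribution of the block and whose labels follow $\eta$. The two agree unless a round is drawn twice, which has probability at most $m^2/(2k)\le\delta$.

Hence all the $V_j$ are clean with probability at least $1-2R\delta=1-\varepsilon/2$. On that event $\varphi\le\varepsilon/2$, because the guarantee of $B$ holds for every clean sequence. The risk is at most $\varepsilon$, and all parameters are polynomial.

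**(ii) implies (iii).** Take a non-adaptive learner with horizon $N$. To learn from i.i.d. data, choose $t$ uniformly from $\{1,\dots,N\}$, feed it $t-1$ samples, and return its prediction on the test instance. Conditioning on the instances shows that the expected loss is at most its risk bound.

For noiseless estimation, use accuracy $\varepsilon/2$, set $\tau=\varepsilon/(2N)$, and feed the learner labels drawn from $\mathrm{Ber}(v_t)$. These can be coupled with true labels so that all agree except with probability $N\tau=\varepsilon/2$.

For noiseless classification, assume $\mathcal H$ has bounded noise and contains uniform noise. Flip each $f_\eta(X_t)$ independently with probability $p$. This simulates a member of $\mathcal H_d$ with the same Bayes classifier. Each disagreement with $f_\eta$ costs at least $\kappa$, so accuracy $\kappa\varepsilon$ suffices. $\square$

## 5 Learning under smoothed sampling

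Here the learner simply trains on a random subsample of the past. We show that it does well on the past distributions, and that the next distribution is usually covered by them.

*Proof of Theorem 5.* An i.i.d. sampler is 1-dominated, so one direction follows from the random choice of $t$ used above.

For the other, let $A$ be an i.i.d. learner with accuracy $r$ and sample size $m-1$. Predict arbitrarily for $4m$ rounds. In round $n+1>4m$, predict with $A$ trained on a fresh uniformly random tuple $J$ of $m-1$ distinct past rounds. Let $g(w,x)$ be the expected loss of $A$ at $x$ when trained on $w$, and let $e_n(x)$ be the average of $g(Z_J,x)$ over $J$. The expected loss in this round is $\mathbb E\,\mu_{n+1}(e_n)$.

*Loss on past instances.* Given $J$, let $T$ be uniform among the other past rounds. We can generate $(J,T)$ by choosing $m$ random disjoint groups of $k=\lfloor n/m\rfloor$ rounds and one round from each. Since $k-1\ge n/(2m)$, Lemma 9 lets us redraw the labels at a cost of $m\sqrt{\log L/n}$ in total variation.

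Sampling the rounds with replacement costs a further $\min\{1,m^2/(2n)\}\le m/\sqrt n$. The result is a mixture of i.i.d. samples labeled by $\eta$. Hence

$$\mathbb E\,g(Z_J,X_T)\le r+2m\sqrt{\log(eL)/n}.$$

*Loss on past distributions.* Fix $J$ and $u>0$. By Hoeffding's lemma,

$$\xi_t(w)=\exp\big(u[\mu_t(g(w,\cdot))-g(w,X_t)]-u^2/8\big)$$

has conditional mean at most 1. Lemma 8, optimized over $u$, gives

$$\mathbb E\sum_{t\le n,\ t\notin J}\big[\mu_t(g(Z_J,\cdot))-g(Z_J,X_t)\big]\le\sqrt{nm\log L/2}.$$

The rounds in $J$ add at most $m$ to $\sum_{t\le n}\mu_t(g(Z_J,\cdot))$. Averaging over $J$, and writing $\bar\mu_n=\frac1n\sum_{t\le n}\mu_t$, we obtain

$$\mathbb E\,\bar\mu_n(e_n)\le r+4m\sqrt{\log(eL)/n}.\tag{3}$$

*Loss in the next round.* Call $x$ *unfamiliar* at time $n$ if $\bar\mu_n(x)\le\alpha\upsilon(x)$. For all other $x$, we have $\mu_{n+1}(x)\le(L/\alpha)\bar\mu_n(x)$.

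Fix $x$, and let $n^*<N$ be the last time it is unfamiliar, if there is one. The sum of $\mu_{n+1}(x)$ over its unfamiliar times $n<N$ is at most

$$\sum_{t\le n^*+1}\mu_t(x)\le(\alpha N+L)\upsilon(x).$$

Sum over $x$, and use (3) with $\sum_{n<N}n^{-1/2}\le2\sqrt N$. The risk is at most

$$\frac{4m+L}N+\alpha+\frac L\alpha\Big(r+8m\sqrt{\log(eL)/N}\Big).$$

Choose $\alpha=\varepsilon/4$ and $r=\varepsilon^2/(16L)$. A polynomially large $N$ makes this at most $\varepsilon$. $\square$

## 6 Halfspaces with Massart noise

The learner maintains a log-concave distribution over weight vectors. It divides each loss by the typical size of $w\cdot X_t$ under that distribution, which makes the progress per round independent of the margin.

We use Borell's (1974) lemma: there is an absolute constant $c\ge1$ such that $\mathbb E\exp(|U|/(c\,\mathbb E|U|))\le2$ whenever $U$ is a nonzero linear function of a random vector with log-concave density. Put

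$$\beta=1-2p,\qquad D=d\log(4/\gamma),\qquad\zeta_0=1/(4c),\qquad\zeta=\zeta_0\sqrt{D/N}.$$

We may assume $D\le N$, since otherwise Theorem 6 is trivial.

---
**Algorithm 2** Normalized exponential weights

Start with $V_0=0$. In round $t$, let $\pi_t$ have density proportional to $e^{-V_{t-1}}$ on the unit ball.

1. Let $s_t=\mathbb E_{\pi_t}|w\cdot X_t|$ and $a_t=\mathbb E_{\pi_t}[w\cdot X_t]$. Compute estimates $\hat s_t,\hat a_t$, each with error at most $s_t/(2\sqrt N)$, such that $|\hat a_t|\le\hat s_t$.
2. With $\rho_t=\hat a_t/\hat s_t$, predict $+1$ with probability $(1+\rho_t)/2$.
3. Set $V_t=V_{t-1}+\zeta G_t$, where $G_t(w)=(\beta|w\cdot X_t|-Y_t\,w\cdot X_t)/\hat s_t$.

---

*Proof of Theorem 6.* Appendix B implements step 1 at a cost of one expected mistake. It also bounds $\hat s_t$ below by a deterministic positive number, so all expectations here are finite. Let $W_t$ be the average of $e^{-V_t}$ over the unit ball.

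*Upper bound on $W_N$.* Each $G_t$ is convex, so $\pi_t$ is log-concave. Since $|G_t|\le4|w\cdot X_t|/s_t$, Borell's lemma gives

$$\mathbb E_{\pi_t}e^{\zeta_0|G_t|}\le2.\tag{4}$$

As $\zeta\le\zeta_0$, comparing power series shows that $e^{-\zeta G}\le1-\zeta G+(\zeta/\zeta_0)^2(e^{\zeta_0|G|}-1)$. Therefore

$$\log\frac{W_t}{W_{t-1}}=\log\mathbb E_{\pi_t}e^{-\zeta G_t}\le-\zeta\,\mathbb E_{\pi_t}G_t+\frac DN.$$

The accuracy of the estimates gives $\mathbb E_{\pi_t}G_t=(\beta s_t-Y_ta_t)/\hat s_t\ge\beta-Y_t\rho_t-2/\sqrt N$. Summing,

$$\log W_N\le-\zeta\sum_t(\beta-Y_t\rho_t)+2\zeta\sqrt N+D.\tag{5}$$

*Lower bound on $W_N$.* Let $Q$ be uniform on the ball of radius $\gamma/4$ about $w^*/2$. This ball occupies an $e^{-D}$ fraction of the unit ball. By Jensen's inequality, $\log W_N\ge-D-\mathbb E_QV_N$.

For each $w$ in this ball, $w\cdot X_t$ has the sign of $w^*\cdot X_t$. Given everything before the label is drawn, including $\hat s_t$, the mean of $Y_t\,w\cdot X_t$ is thus at least $\beta|w\cdot X_t|$. So $\mathbb E\,G_t(w)\le0$, and $\mathbb E\log W_N\ge-D$.

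Combining this with (5) gives

$$\sum_t\mathbb E(\beta-Y_t\rho_t)\le8c\sqrt{DN}+2\sqrt N.$$

The probability of a mistake in round $t$ is $\frac12\mathbb E(1-Y_t\rho_t)=p+\frac12\mathbb E(\beta-Y_t\rho_t)$, which proves the bound. $\square$

## A Proofs for Section 2

The tree in Example 7 has two standard properties.

**(P1)** From $(i,\sigma_i)$, one can efficiently compute $\sigma_j$ and $b_j$ for any $j<i$. The two paths share their left siblings until they split. Below the split, the path to $j$ lies in a subtree whose root key appears in $\sigma_i$.

**(P2)** Let $K$ be uniform, and let $i$ be sampled efficiently and independently of $K$. No polynomial-time algorithm predicts $b_i$ from $(i,\sigma_i)$ with non-negligible advantage. Indeed, replace the $\lambda$ outputs of the generator along the path to $i$ by uniform strings, one at a time from the root. By a hybrid argument, this changes the success probability negligibly. Afterward $b_i$ is independent of $(i,\sigma_i)$.

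*Proof of Theorem 4.* Section 2 shows that $|2\eta-1|\ge2^{-\lambda}\ge2^{-\sqrt d}$.

**Online without noise.** The Bayes classifier is a parity of $a$. Gaussian elimination errs only when $a$ is outside the span of earlier vectors, so it makes at most $\lambda$ mistakes.

**From i.i.d. data.** Empirical risk minimization over $M$ classifiers on $m$ fresh points has expected error within $\sqrt{2\log(2M)/m}$ of the best of them, by Hoeffding's maximal inequality. If $\varepsilon<2^{2-\lambda}$, apply it to all $2^\lambda\le4/\varepsilon$ parities.

Otherwise, draw $m$ instances. Each drawn $(i,\sigma,a)$, together with a bit $b$, defines a candidate classifier on instances $(j,\sigma',a')$:

- For $j<i$, run the procedure in (P1) on $(i,\sigma)$. Output the derived bit if the derived list equals $\sigma'$, and 0 otherwise.
- For $(j,\sigma')=(i,\sigma)$, output $b$.
- Elsewhere, output 0.

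Include the zero classifier as well. Consider the candidate from the valid drawn instance of largest index, with the correct bit, or the zero classifier if no drawn instance is valid. It differs from $g$ on a fresh instance only if that instance is valid and has a strictly larger index than every valid drawn instance. By exchangeability, this has probability at most $1/(m+1)$.

Minimizing empirical error over the candidates on $m$ further points gives expected loss at most

$$2^{1-\lambda}+\frac1{m+1}+\sqrt{2\log(4m+2)/m}.$$

This is at most $\varepsilon$ for polynomially large $m$.

**Hardness under non-adaptive sampling.** Suppose an efficient learner has risk at most $1/10$ at a polynomial horizon $N$. Take $\lambda$ large, so that $N<2^\lambda$. Choose $K$, $s$ and all $a_t$ uniformly, and present $X_t=(t,\sigma_t,a_t)$.

When $s\ne0$, the Bayes prediction is correct with probability $\theta/2+\frac34(1-\theta)\ge2/3$. So in a uniformly random round, the learner is correct with probability at least $2/3-1/10-2^{-\lambda}$.

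This experiment can be simulated efficiently from $N$ LPN pairs: choose $K$, and let $Y_t$ be $b_t$ with probability $\theta$ and the $t$th LPN bit otherwise. By assumption, the success probability remains at least $0.55$ for large $\lambda$ when the LPN bits are replaced by uniform bits.

In that modified experiment, the success probability equals $\frac12+\theta\big(\Pr(\hat Y_t=b_t)-\frac12\big)$. Thus $\Pr(\hat Y_t=b_t)\ge0.65$. By (P1), the learner's entire view before this prediction can be simulated from $(t,\sigma_t)$. This contradicts (P2). $\square$

## B Proofs for Section 6

**The scales shrink at most exponentially.** Suppose step 1 of Algorithm 2 always meets its accuracy requirement. For a unit vector $u$, let $s_t(u)=\mathbb E_{\pi_t}|w\cdot u|$. Borell's lemma implies

$$\mathbb E_{\pi_t}(w\cdot u)^2\le2c^2s_t(u)^2.\tag{6}$$

Let $h=d\pi_{t+1}/d\pi_t$. By (4), $\mathbb E_{\pi_t}[1/h]=\mathbb E_{\pi_t}e^{\zeta G_t}\cdot\mathbb E_{\pi_t}e^{-\zeta G_t}\le4$. Cauchy–Schwarz and (6) give

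$$s_t(u)^2\le\mathbb E_{\pi_{t+1}}(w\cdot u)^2\cdot\mathbb E_{\pi_t}[1/h]\le8c^2s_{t+1}(u)^2.$$

Also, $s_1(u)\ge\mathbb E_{\pi_1}(w\cdot u)^2=1/(d+2)$. Hence $\hat s_t\ge(3c)^{-N}/(2d+4)$, and every $V_t$ is $\Lambda$-Lipschitz with $\log\Lambda=O(N+\log d)$.

**Computing the estimates.** We use the following form of log-concave rounding and sampling (Lovász and Vempala, 2006). Given an evaluation oracle for a convex $\Lambda$-Lipschitz function $V$ on the unit ball, one can sample within total variation $\delta$ of the density proportional to $e^{-V}$. The number of oracle calls and arithmetic operations is polynomial in $d$, $\log(2+\Lambda)$ and $1/\delta$.

Let $\hat s_t$ and $\hat a_t$ be the averages of $|w\cdot X_t|$ and $w\cdot X_t$ over the same $M$ independent samples. Then $|\hat a_t|\le\hat s_t$. By (6) and Chebyshev's inequality, $M=O(N^3)$ exact samples meet the accuracy requirement except with probability $1/(2N^2)$. Sampling with $\delta=1/(2MN^2)$ raises this failure probability to at most $1/N^2$.

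For the analysis, consider an ideal learner that substitutes the exact values $s_t,a_t$ whenever its estimates fail. It always meets the requirement, so Section 6 and the bounds above apply to it. The real learner uses its estimates regardless, and predicts arbitrarily from then on if an estimate $\hat s_t$ vanishes or its polynomial time budget runs out. The two learners coincide until the first failure, which occurs with probability at most $1/N$. Their expected numbers of mistakes therefore differ by at most one. $\square$
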